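\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem*{rmk}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Os}{O_{*}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{\bf A Short Proof of Asymptotic Linearity For Noisy Matrix Completion With Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the asymptotic theory of iterative least squares (LS) for noisy matrix completion with covariates. Ma, Niu, Zhang and Zhu showed that any fixed number of LS rounds, started from a singular value decomposition, gives estimators that are asymptotically linear uniformly over the entries. We give a short, self-contained proof. One counting argument produces a class of data-dependent vectors on which the noise acts, in order of magnitude, as if they were independent of it. The singular vectors and all iterates belong to this class, so the expansions can be read off from the normal equations. The proof uses no sample splitting, leave-one-out construction or matrix concentration inequality. It also strengthens the result. For an $n\times m$ matrix observed at rate $\alpha_n$, the remainder bound shrinks by the factor $\alpha_n^{1/2}$, and for $m\asymp n$ the rate may be as low as $n^{-1+\varrho}$ instead of $n^{-1/2+\varrho}$, for any $\varrho>0$.
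\end{abstract}

\section{Introduction}

A partially observed data matrix often comes with information about its rows. A table of movie ratings, for instance, may be accompanied by the age and gender of each user. Ma, Niu, Zhang and Zhu \cite{MNZZ} developed inference for such data when the mean matrix has the form
\[
\Theta=X\beta'+\Gamma,
\]
with observed covariates $X$ and a latent low-rank part $\Gamma=LF'$. Their procedure starts from a singular value decomposition (SVD) and then updates $\beta$, $F$ and $L$ in turn by least squares (LS). Their main result, Theorems 1 and 2 of \cite{MNZZ}, is a pair of uniform linear expansions for the estimators of $\beta$ and $\Gamma$, valid after any fixed number of rounds.

The difficulty is that every step reuses the same data. The errors of one step are summed against the noise in the next, and one has to show that these sums cancel despite the dependence. The proof in \cite{MNZZ}, which is the only one we know for this estimator, expands and bounds each such sum separately. In the arXiv version it takes seventeen lemmas, the first of which lists more than forty bounds. For related estimators, the dependence has been removed by sample splitting \cite{XY,CHLZ} or controlled through leave-one-out copies of an algorithm \cite{CFMY,CKL,HG}. The closest of these works is \cite{CKL}, which runs two LS steps from a nuclear-norm estimator in a model without covariates.

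We take a different route, with three ingredients. Let $\delta_n=\{(1/n+1/m)/\alpha_n\}^{1/2}$, where $\alpha_n$ is the observation rate.
\begin{enumerate}
\item A single moment count shows that a vector built from entrywise products and $k$ multiplications by normalized noise matrices has entries of order $\delta_n^k$. This yields an order symbol $\Os$ for which multiplication by noise always gains a factor $\delta_n$.
\item We move the weighted projection of $L$ on $X$ into the regression part of the model. This accounts for the terms of the expansions that do not involve the noise.
\item The initial singular vectors are exactly orthogonal to $X$ under the estimated observation probabilities, because they are combinations of LS residuals. So their correlation with $X$ needs no second-order expansion.
\end{enumerate}
After that, each LS update takes a few lines.

The tools have clear predecessors. The count is a form of the moment method for random matrices, which was used for matrix completion in \cite{CT}. Combining such a count along paths with a Neumann series for eigenvectors is the approach of \cite{EKYY,JN,EBW}. Expansions of iterates over trees come from the study of message passing \cite{BLM}, and \cite{JP} works with a notion of negligible error that survives the steps of an iteration. Making the low-rank part orthogonal to $X$ follows \cite{MCW}, and absorbing a first-order bias into the rotation of the factors follows \cite{CHLZ,CKL}. What we add is a form of these ideas that covers the estimated weights, the SVD and the matrix inversions together. The model, the estimator and the leading terms are those of \cite{MNZZ}. No result from any of these papers is used in the proofs.

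Section \ref{sec:model} recalls the model and the estimators, Section \ref{sec:theory} states the theorems, and Section \ref{sec:conc} concludes. Complete proofs follow in the Appendix.

\medskip
\noindent{\bf Notations.} We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the largest absolute entry. Limits are taken as $n\to\infty$ with $m=m_n$, and ``w.p.a.1'' stands for ``with probability approaching one''. For a deterministic $a_n>0$,
\[
U\prec a_n\quad\text{means}\quad \|U\|_\infty=O_P(a_nn^{1/q})\ \text{ for every } q>0 .
\]
This is an in-probability version of the stochastic domination used in random matrix theory. Such bounds can be added and multiplied any fixed number of times.

\section{Model and Estimation}\label{sec:model}

\subsection{The Model}

For $1\le i\le n$ and $1\le j\le m$, let
\[
Y_{ij}=X_i'\beta_j+\Gamma_{ij}+\eps_{ij},\qquad \Gamma_{ij}=L_i'F_j ,
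\]
where $X_i=(1,\tilde X_i')'$ and $\beta_j$ lie in $\RR^d$, while $L_i$ and $F_j$ lie in $\RR^r$. The dimensions $d$ and $r$ are fixed. These vectors are the rows of $X,\beta,L,F$. The entry $Y_{ij}$ is observed when $\xi_{ij}=1$, which has conditional probability
\[
\pi_i=\eta(X_i'\gamma),\qquad \gamma=(\log\alpha_n+\gamma_0,\ \gamma_1')' .
\]
Here $\eta$ is the logistic distribution function, $\gamma_0$ and $\gamma_1$ are fixed, and $0<\alpha_n\le1$ is deterministic.

\subsection{The Estimation Procedure}

\subsubsection{Initial Estimators}

Let $\hat\gamma$ be the maximum likelihood estimator in the logistic regression of the $\xi_{ij}$ on $X_i$, and put $\hat\pi_i=\eta(X_i'\hat\gamma)$. Define
\[
\hat\beta_j=\Big(\sum_i\xi_{ij}X_iX_i'\Big)^{-1}\sum_i\xi_{ij}X_iY_{ij},\qquad
W_{ij}=\hat\pi_i^{-1}\xi_{ij}(Y_{ij}-X_i'\hat\beta_j).
\]
The columns of $\hat L/\sqrt n$ are $r$ leading orthonormal left singular vectors of $W$, and $\hat F=W'\hat L/n$.

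\subsubsection{The Iterative LS Estimators}

Set $(\tilde L^{(0)},\tilde F^{(0)})=(\hat L,\hat F)$. Round $g\ge1$ minimizes
\begin{equation}\label{eq:rss}
\sum_{i,j}\xi_{ij}\big(Y_{ij}-X_i'\tilde\beta_j-\tilde L_i'\tilde F_j\big)^2
\end{equation}
first over $\tilde\beta$, then over $\tilde F$, and then over $\tilde L$, with the other two blocks held at their latest values. The results are $\tilde\beta^{(g)},\tilde F^{(g)},\tilde L^{(g)}$, and $\tilde\Gamma^{(g)}=\tilde L^{(g)}\tilde F^{(g)\prime}$.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}\label{ass}\
\begin{itemize}
\item[(i)] $\xi_{ij}=1\{X_i'\gamma\ge v_{ij}\}$, with i.i.d.\ standard logistic $v_{ij}$ independent of $(\eps,X,L,F)$.
\item[(ii)] $(n\vee m)^{\varrho}=O\big((n\wedge m)\alpha_n\big)$ for some $\varrho>0$.
\item[(iii)] The pairs $(X_i,L_i)$ are i.i.d.\ with $E(L_i\mid X_i)=0$, and the $F_j$ are i.i.d. Given $(X,L,F)$, the $\eps_{ij}$ are independent and centered.
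\item[(iv)] The entries of $X,L,F,\eps$ have uniformly bounded sub-Gaussian norms.
\item[(v)] For some $c_0>0$, w.p.a.1 all eigenvalues of $(n\alpha_n)^{-1}\sum_i\pi_iX_iX_i'$, $(n\alpha_n)^{-1}\sum_i\pi_iL_iL_i'$ and $F'F/m$ exceed $c_0$.
\end{itemize}
\end{assumption}

\begin{rmk}[Comparison with the original assumptions]
These conditions follow from the model and Assumption 1 of \cite{MNZZ}. That paper requires (ii) with $\alpha_n^2$ in place of $\alpha_n$. It also assumes $n^{1/2}\log(n+m)\lesssim m\lesssim n^2$ and a limit for the logistic Hessian, neither of which is needed here. We read two points of \cite{MNZZ} as its proofs use them: the i.i.d.\ condition refers to the pairs $(X_i,L_i)$, and $\hat\gamma$ maximizes the likelihood of the indicators $\xi_{ij}$.
\end{rmk}

\subsection{Asymptotic Representations}

Put $Q_X=E(\pi_iX_iX_i')$, $Q_L=E(\pi_iL_iL_i')$ and $\Sigma_F=E(F_jF_j')$, and recall that $\delta_n^2=(1/n+1/m)/\alpha_n$. The proofs show in passing that the estimators are well defined w.p.a.1.

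\begin{thm}\label{thm:beta}
Under Assumption \ref{ass}, for every fixed $g\ge1$ and $q>0$,
\[
\max_{j}\Big\|\tilde\beta_j^{(g)}-\beta_j-Q_X^{-1}\frac1n\sum_{i=1}^nX_i\big(\xi_{ij}\eps_{ij}+\pi_iL_i'F_j\big)\Big\|=O_P(\delta_n^2n^{1/q}).
\]
\end{thm}

\begin{thm}\label{thm:Gamma}
Under Assumption \ref{ass}, for every fixed $g\ge1$ and $q>0$, we have $\|\tilde\Gamma^{(g)}-\Gamma-\Delta\|_\infty=O_P(\delta_n^2n^{1/q})$, where
\[
\Delta_{ij}=L_i'Q_L^{-1}\frac1n\sum_{k=1}^nL_k\xi_{kj}\eps_{kj}
+F_j'\Sigma_F^{-1}\frac1{m\pi_i}\sum_{t=1}^mF_t\xi_{it}\eps_{it}
-X_i'Q_X^{-1}\frac1n\sum_{k=1}^n\pi_kX_kL_k'F_j .
\]
\end{thm}

\begin{rmk}
Theorems 1 and 2 of \cite{MNZZ} assert the same expansions with remainder $O_P(\kappa_n)$, where $\kappa_n=\alpha_n^{-1/2}\delta_n^2n^{1/q}$. Since $\alpha_n\le1$, both follow at full strength.
\end{rmk}

\section{Conclusion}\label{sec:conc}

The uniform expansions of the iterative LS estimators come down to one moment count and three normal equations. The argument shows that a polynomially growing expected number of observations in each row and column is enough. It keeps $g$, $r$ and $d$ fixed, as \cite{MNZZ} does. Because it uses moments of fixed order, it does not reach the polylogarithmic sampling that leave-one-out analyses attain for other estimators under uniform sampling \cite{CFMY,HG}. We have not revisited the rank selection and bootstrap results of \cite{MNZZ}.

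\appendix
\section*{Appendix}

Section \ref{app:aux} sets up the order symbol $\Os$, Section \ref{app:pi} treats $\hat\pi_i$, Section \ref{app:init} treats the SVD, and Section \ref{app:main} proves the theorems. Assumption \ref{ass} is in force throughout. We write $\alpha=\alpha_n$, $\delta=\delta_n$ and $\D=\sigma(X,L,F)$. Events of vanishing probability do not affect $\prec$, so inverses and identities are only claimed w.p.a.1.

\section{Auxiliary Results}\label{app:aux}

\subsection{Notations}

Assumption \ref{ass}(ii) gives $m=O(n^{1/\varrho})$ and $n+m=O(\delta^{-2/\varrho})$. In particular, $U\prec\delta$ implies $\|U\|_\infty=o_P(1)$, and a high enough power of $\delta$ absorbs any given power of $n+m$. By (iv), the largest absolute entry of $X,L,F,\eps$ has $k$th moment $O(\log^{k/2}n)$ for each $k$. With $w_i=\exp(\gamma_0+\tilde X_i'\gamma_1)$ we have $\pi_i=\alpha w_i/(1+\alpha w_i)$. Hence
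\begin{equation}\label{eq:basic}
X,\ L,\ F,\ \eps\prec1,\qquad \max_i\Big\{\frac{\pi_i}{\alpha}+\frac{\alpha}{\pi_i}+\frac1{1-\pi_i}\Big\}\prec1 .
\end{equation}

Regard the row indices $i$ and the column indices $j$ as two disjoint sets, called \emph{sides}. An \emph{array} is a random function on one side whose values are scalars, vectors or matrices of fixed size. Products, transposes and inverses of arrays are taken index by index. A \emph{constant} array is one that does not depend on the index; it may be random. Define weights and averages by
\[
\mu_i=\frac{\pi_i}{n\alpha},\qquad \mu_j=\frac1m,\qquad \av{u}=\sum_t\mu_tu_t ,
\]
where $t$ runs over the side of $u$. The total weight $\bar\mu$ of the two sides satisfies $\bar\mu\prec1$.

Indices $s,t$ on opposite sides determine a cell of the matrix. Let $\xi_{st}$, $\eps_{st}$ and $\pi_{st}$ be its indicator, noise and observation probability. The following operators carry an array to the opposite side:
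\[
(Su)_s=\sum_t\xi_{st}\frac{\mu_t}{\pi_{st}}u_t,\quad
(Au)_s=\sum_t(\xi_{st}-\pi_{st})\frac{\mu_t}{\pi_{st}}u_t,\quad
(Zu)_s=\sum_t\xi_{st}\eps_{st}\frac{\mu_t}{\pi_{st}}u_t .
\]
The ratio $\mu_t/\pi_{st}$ is $1/(n\alpha)$ if $s$ is a column and $1/(m\pi_s)$ if $s$ is a row. Thus $S$ is a rescaled sum over the observed cells, and
\[
Su=\av u+Au,\qquad \tau:=\max_{s,t}\mu_t/\pi_{st}\prec\delta^2 .
\]
Let $K^A$ and $K^Z$ be the $n\times m$ matrices with entries $(\xi_{ij}-\pi_i)/\pi_i$ and $\xi_{ij}\eps_{ij}/\pi_i$.

\subsection{The moment count}

A \emph{monomial of degree $0$} is a $\D$-measurable scalar array $u\prec1$. A \emph{monomial of degree $k$} is obtained from such arrays by an expression, not depending on $n$, that consists of products and $k$ occurrences of $A$ or $Z$. For example, $A(u\cdot Zv\cdot Av)$ has degree $3$.

\begin{lem}\label{lem:count}\
\begin{enumerate}
\item[(1)] A monomial of degree $k$ is $\prec\delta^k$.
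\item[(2)] $\|K^A\|+\|K^Z\|\prec\sqrt{nm}\,\delta$.
\item[(3)] If $u,v$ are monomials of degree $0$ on opposite sides, then $\av{v\,Au},\av{v\,Zu}\prec\delta^2$.
\end{enumerate}
\end{lem}

\begin{proof}
A monomial $T$ of degree $k\ge1$ is a sum indexed by a rooted tree with nodes $0,\dots,k$:
\begin{equation}\label{eq:tree}
T_{s_0}=\sum_{s_1,\dots,s_k}\ \prod_{h=0}^ku^h_{s_h}\ \prod_{h=1}^k\zeta^h_{s_{h^-}s_h}\frac{\mu_{s_h}}{\pi_{s_{h^-}s_h}} .
\end{equation}
Here $h^-<h$ is the parent of $h$, and $s_h$ runs over the side opposite to $s_{h^-}$. Each $u^h$ has degree $0$, and each $\zeta^h$ is $\xi-\pi$ or $\xi\eps$. Indeed, applying $A$ or $Z$ adds a new root, and multiplying two monomials merges their roots. We claim that
\begin{equation}\label{eq:count}
|E(T_{s_0}\mid\D)|\le\Psi_k\prod_{h=0}^k\|u^h\|_\infty ,\qquad \Psi_k\prec\delta^k,
\end{equation}
with the same $\Psi_k$ for all trees, all $s_0$ and all $\D$-measurable $u^h$.

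Fix one term of \eqref{eq:tree}, and say that step $h$ uses the cell $\{s_{h^-},s_h\}$. Given $\D$, different cells are independent and each $\zeta^h$ is centered. So the term has conditional mean zero unless every cell that it uses is used at least twice. In that case it uses at most $k/2$ cells. Call step $h$ \emph{new} if $s_h\notin\{s_0,\dots,s_{h-1}\}$. A new step uses a cell that no earlier step has used, so the number $\nu$ of new steps is at most $k/2$.

The product of the $\zeta$'s at a used cell $\{s,t\}$ is at most $(\xi_{st}+\pi_{st})(1+|\eps_{st}|)^k$ in absolute value. This bound has conditional mean at most $\sigma\pi_{st}$, where $\sigma=2E\{(1+\|\eps\|_\infty)^k\mid\D\}\ge1$. Markov's inequality gives $\sigma\prec1$. At each new step, cancel the factor $\pi_{st}$ of its cell against the denominator in \eqref{eq:tree}. Bound the other factors $\pi_{st}$ by $1$ and the ratios $\mu/\pi$ of the other steps by $\tau$. Apart from the $u^h$, the conditional mean of the term is then at most
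\[
\sigma^k\,\tau^{k-\nu}\prod_{h\text{ new}}\mu_{s_h}
\]
in absolute value. Now sum over the indices, keeping the set of new steps fixed. A new step contributes at most $\bar\mu$, and any other step repeats one of at most $k$ earlier indices. Hence \eqref{eq:count} holds with
\[
\Psi_k=\sigma^k\sum_{\nu\le k/2}\binom k\nu\bar\mu^{\nu}(k\tau)^{k-\nu}\prec\delta^k .
\]

We use below that $V\ge0$ and $E(V\mid\D)\prec a_n$ imply $V\prec a_n$, by the conditional Markov inequality.

(1) For any integer $p\ge1$, $T^{2p}$ is a monomial of degree $2pk$. So \eqref{eq:count} gives $\sum_sT_s^{2p}\prec(n+m)\delta^{2pk}$. Thus $T\prec(n+m)^{1/(2p)}\delta^k$ for every $p$, which means $T\prec\delta^k$.

(2) Let $M\in\{A,Z\}$, and let $B$ have entries $\sqrt{\mu_i\mu_j}\,K^M_{ij}$. Then $\|B\|^{2p}\le\trace\{(BB')^p\}=\sum_i(M^{2p}1_{\{i\}})_i$. Each summand has the form \eqref{eq:tree} for a path with $2p$ steps, so $\|B\|^{2p}\prec n\delta^{2p}$ by \eqref{eq:count}. Since $p$ is arbitrary, $\|B\|\prec\delta$. Finally, $\|K^M\|\le\sqrt m\,\max_i\mu_i^{-1/2}\|B\|\prec\sqrt{nm}\,\delta$.

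(3) Say $u$ is on the rows; the other case is symmetric. Either average equals $(nm\alpha)^{-1}\sum_{i,j}\zeta_{ij}u_iv_j$. Its conditional second moment is $\prec(nm\alpha)^{-2}\,m\sum_i\pi_i\prec(nm\alpha)^{-1}\le\delta^4$.
\end{proof}

\subsection{An order symbol that respects the noise}

Call a scalar array $u$ \emph{tame} if, for every $N$,
\begin{equation}\label{eq:tame}
u-\sum_{l=1}^{p}\lambda_l\,\delta^{-k_l}T_l\prec\delta^N
\end{equation}
for some monomials $T_l$ of degrees $k_l$ and some random scalars $\lambda_l\prec1$. The number $p$ may depend on $N$ but not on $n$. The coefficients $\lambda_l$ may depend on all the data in any way. We write $u=\Os(\delta^k)$ if $\delta^{-k}u$ is tame. For vector or matrix values this is meant coordinatewise, and a matrix such as $\hat L$ is identified with the array of its rows.

\begin{lem}\label{lem:rules}\
\begin{enumerate}
\item[(1)] If $u=\Os(\delta^k)$, then $u\prec\delta^k$ and $\av u\prec\delta^k$. Conversely, $u\prec\delta^k$ implies $u=\Os(\delta^k)$ when $u$ is $\D$-measurable or constant.
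\item[(2)] $\Os(\delta^k)+\Os(\delta^l)=\Os(\delta^{k\wedge l})$ and $\Os(\delta^k)\Os(\delta^l)=\Os(\delta^{k+l})$.
\item[(3)] If $u=\Os(\delta^k)$, then $Au$ and $Zu$ are $\Os(\delta^{k+1})$, and so $Su=\av u+\Os(\delta^{k+1})$.
\item[(4)] If for every $N$ there is $v=\Os(\delta^k)$ with $u-v\prec\delta^N$, then $u=\Os(\delta^k)$.
\item[(5)] If $U=G+\Os(\delta)$ with $G$ constant and $G^{-1}\prec1$, then w.p.a.1 all $U_s$ are invertible, and $U^{-1}=G^{-1}+\Os(\delta)$.
\end{enumerate}
\end{lem}

\begin{proof}
The sum in \eqref{eq:tame} is $\prec1$ by Lemma \ref{lem:count}(1). This gives the first part of (1), and the converse needs only one monomial of degree $0$.

Sums of the form in \eqref{eq:tame} are closed under addition and multiplication. They are also closed under $\delta^{-1}A$ and $\delta^{-1}Z$, because the scalars $\lambda_l$ pass through these linear operators. Each of these operations multiplies the approximation error by a factor $\prec(n+m)/\delta$, which is harmless because $N$ is arbitrary. This proves (2) and (3). Part (4) is immediate from the definition.

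For (5), let $V=G^{-1}(G-U)=\Os(\delta)$. Then $\max_s\|V_s\|=o_P(1)$, so $U^{-1}=(I-V)^{-1}G^{-1}$ exists and is $\prec1$. Now apply (4) to the identity $U^{-1}-G^{-1}=\sum_{k=1}^{N-1}V^kG^{-1}+V^NU^{-1}$.
\end{proof}

Part (3) is the point of the definition: it requires no independence between $u$ and the noise. From now on we use parts (1)--(3) without comment.

\subsection{Orthogonalizing the latent part}

Define the $\D$-measurable quantities
\[
C=\Big(\sum_i\pi_iX_iX_i'\Big)^{-1}\sum_i\pi_iX_iL_i',\qquad L^\circ=L-XC,\qquad \beta_j^\circ=\beta_j+CF_j ,
\]
with $C=0$ if the inverse does not exist. Let $x,\ell,f$ be the arrays $x_i=X_i$, $\ell_i=L_i-C'X_i$ and $f_j=F_j$. Then
\begin{equation}\label{eq:orth}
Y_{ij}=x_i'\beta_j^\circ+\ell_i'f_j+\eps_{ij},\qquad \av{x\ell'}=0 .
\end{equation}
We have $\pi_i/\alpha\le w_i$, and $w_i$ has bounded moments of every order. By Chebyshev's inequality, the four i.i.d.\ averages
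\[
\sum_i\mu_iX_iX_i',\qquad \sum_i\mu_iL_iL_i',\qquad F'F/m,\qquad \sum_i\mu_iX_iL_i'
\]
are within $O_P((n\wedge m)^{-1/2})=O_P(\delta)$ of their means $Q_X/\alpha$, $Q_L/\alpha$, $\Sigma_F$ and $0$. By Assumption \ref{ass}(v), the first three means therefore have bounded inverses for large $n$. It follows that $C\prec\delta$, that $x,\ell,f$ are $\Os(1)$, and that
\begin{gather}
\av{xx'}^{-1}-\alpha Q_X^{-1}\prec\delta,\qquad
\av{\ell\ell'}^{-1}-\alpha Q_L^{-1}\prec\delta,\qquad
\av{ff'}^{-1}-\Sigma_F^{-1}\prec\delta,\label{eq:gram}\\
C-Q_X^{-1}\frac1n\sum_i\pi_iX_iL_i'\prec\delta^2.\label{eq:C}
\end{gather}
In particular, the inverses of $\av{xx'}$, $\av{\ell\ell'}$ and $\av{ff'}$ are $\prec1$.

\section{Properties of $\hat\pi_i$}\label{app:pi}

\begin{prop}\label{prop:pi}
The array $\rho_i=\pi_i/\hat\pi_i$ satisfies $\rho=1+\Os(\delta^2)$.
\end{prop}

\begin{proof}
Let $\mathcal L(\theta)$ be the logistic log-likelihood at $\gamma+\theta$, divided by $nm\alpha$. It is concave, and $\nabla\mathcal L(0)=\av{Ax}\prec\delta^2$ by Lemma \ref{lem:count}(3). W.p.a.1, $\max_i|X_i'\theta|\le1$ on the ball $\|\theta\|\le\delta$. The logarithm of the logistic density $\dot\eta=\eta(1-\eta)$ is $1$-Lipschitz, so on that ball
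\[
-\nabla^2\mathcal L(\theta)=\frac1{n\alpha}\sum_i\dot\eta(X_i'\gamma+X_i'\theta)X_iX_i'\ \succeq\ \tfrac13\min_i(1-\pi_i)\,\av{xx'}\ \succeq\ \lambda I ,
\]
where $\lambda^{-1}\prec1$ by \eqref{eq:basic} and \eqref{eq:gram}. Hence $\mathcal L(\theta)-\mathcal L(0)\le\|\nabla\mathcal L(0)\|\,\|\theta\|-\lambda\|\theta\|^2/2$ on the ball. W.p.a.1 this is negative on the boundary. By concavity the maximizer $\hat\theta=\hat\gamma-\gamma$ lies inside, and then $\|\hat\theta\|\le2\|\nabla\mathcal L(0)\|/\lambda\prec\delta^2$.

As $\hat\theta$ is constant, $x'\hat\theta=\Os(\delta^2)$. The logistic form gives $\rho_i-1=(1-\pi_i)\{\exp(-x_i'\hat\theta)-1\}$. Truncating the exponential series after degree $N$ leaves an error $\prec\delta^{2N}$, so Lemma \ref{lem:rules}(4) finishes the proof.
\end{proof}

\section{Asymptotics For The Initial Estimators}\label{app:init}

Call a pair of factor matrices \emph{aligned} if their rows are $\ell_i+a_i$ and $f_j+b_j$, where
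\begin{equation}\label{eq:aligned}
a=\Os(\delta),\qquad b=\Os(\delta),\qquad \av{xa'}\prec\delta^2,\qquad \av{\ell a'}\prec\delta^2 .
\end{equation}
This will be the induction hypothesis.

\begin{lem}\label{lem:init}
There is an invertible random $r\times r$ matrix $H$ such that $(\hat LH^{-1},\hat FH')$ is aligned.
\end{lem}

\begin{proof}
\textbf{Step 1: the matrix $e=W-L^\circ F'$.} By \eqref{eq:orth}, $S(x\ell')=\Os(\delta)$. So Lemma \ref{lem:rules}(5) gives
\[
\hat c:=\hat\beta-\beta^\circ=\{S(xx')\}^{-1}\{Zx+S(x\ell')f\}=\Os(\delta).
\]
Since $W_{ij}=\rho_i(\xi_{ij}/\pi_i)(\ell_i'f_j-x_i'\hat c_j+\eps_{ij})$, we have
\[
e_{ij}=\rho_iK^A_{ij}(\ell_i'f_j-x_i'\hat c_j)+\rho_iK^Z_{ij}+(\rho_i-1)\ell_i'f_j-\rho_ix_i'\hat c_j .
\]
By Proposition \ref{prop:pi}, $e$ is thus a sum of a fixed number of matrices $\diag(u)K\diag(v)$, where $u,v$ are tame and $K$ is $K^A$, $K^Z$, or the matrix with all entries equal to $\delta$. Lemma \ref{lem:count}(2) gives $\|e\|\prec\sqrt{nm}\,\delta$, and hence $\|W\|\prec\sqrt{nm}$.

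For $M\in\{A,Z\}$, we have $K^Mz/m=Mz$ if $z$ is on the columns, and $(K^M)'z/n=M(z\alpha/\pi)$ if $z$ is on the rows. The constant matrix produces $\delta$ times a plain average. Therefore $e/m$ and $e'/n$ map $\Os(\delta^k)$ to $\Os(\delta^{k+1})$, and $W'/n=FL^{\circ\prime}/n+e'/n$ maps $\Os(\delta^k)$ to $\Os(\delta^k)$. For $R=eW'/(nm)$ we conclude that
\begin{equation}\label{eq:R}
\|R\|\prec\delta,\qquad R\text{ maps }\Os(\delta^k)\text{ to }\Os(\delta^{k+1}).
\end{equation}

\textbf{Step 2: the singular vectors.} Let $\Lambda$ be the diagonal matrix of the $r$ largest eigenvalues of $WW'/(nm)$. We have $L^{\circ\prime}L^\circ/n\succeq\min_i(\alpha/\pi_i)\av{\ell\ell'}$ and $F'F/m=\av{ff'}$. So the $r$th singular value $\sigma_r$ of $L^\circ F'$ satisfies $\sqrt{nm}/\sigma_r\prec1$. Since $\|e\|/\sigma_r\prec\delta$, Weyl's inequality gives $\Lambda^{-1}\prec1$.

The eigenvector equation $\hat L\Lambda=WW'\hat L/(nm)$ reads $\hat L=L^\circ H_0+R\hat L\Lambda^{-1}$, where $H_0=F'W'\hat L\Lambda^{-1}/(nm)\prec1$. Iterating it,
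\[
\hat L-L^\circ H_0=\sum_{k=1}^{N-1}R^kL^\circ H_0\Lambda^{-k}+R^N\hat L\Lambda^{-N}.
\]
By \eqref{eq:R}, the sum is $\Os(\delta)$ and the last term has spectral norm $\prec\sqrt n\,\delta^N$. As $N$ is arbitrary, Lemma \ref{lem:rules}(4) gives $\hat L=L^\circ H_0+\Os(\delta)$.

\textbf{Step 3: the rotation.} Take $H=\av{\ell\ell'}^{-1}\sum_i\mu_i\ell_i\hat L_i'$. Then $H-H_0\prec\delta$, so $\hat L=L^\circ H+\Os(\delta)$. With $G=\hat L'L^\circ/n\prec1$, the identity $\hat L'\hat L/n=I$ gives $GH=I+\Os(\delta)$. Thus $H$ is invertible and $H^{-1}=G+\Os(\delta)$. Also $\hat F=FG'+e'\hat L/n=FG'+\Os(\delta)$. Hence $\hat LH^{-1}=L^\circ+\Os(\delta)$ and $\hat FH'=F+\Os(\delta)$, which are the first two conditions in \eqref{eq:aligned}. The choice of $H$ makes $\av{\ell a'}=0$.

\textbf{Step 4: orthogonality to $X$.} The normal equations for $\hat\beta$ say that $X'\diag(\hat\pi)W=0$. The columns of $\hat L$ lie in the range of $W$, so $\sum_i\hat\pi_ix_i\hat L_i'=0$. Using $\av{x\ell'}=0$ and Proposition \ref{prop:pi},
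\[
\av{xa'}=\sum_i\mu_ix_i\hat L_i'H^{-1}=\sum_i\mu_i(1-\rho_i^{-1})x_i\hat L_i'H^{-1}\prec\delta^2 .\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{thm:beta} and \ref{thm:Gamma}}\label{app:main}

\subsection{One round of the iteration}

\begin{lem}\label{lem:round}
Start one LS round from an aligned pair. W.p.a.1 its output is unique. Writing it as $\beta^\circ+c$, $f+\tilde b$ and $\ell+\tilde a$, we have
\begin{equation}\label{eq:round}
\begin{aligned}
c&=\av{xx'}^{-1}Zx+\Os(\delta^2),\\
\tilde b&=\av{\ell\ell'}^{-1}Z\ell+\Os(\delta^2),\\
\tilde a&=\av{ff'}^{-1}Zf+\Os(\delta^2),
\end{aligned}
\end{equation}
and the pair $(\ell+\tilde a,f+\tilde b)$ is again aligned.
\end{lem}

\begin{proof}
Let $(\ell+a,f+b)$ be the starting pair. The regressors in the three updates are $x$, $u=\ell+a$ and $v=f+\tilde b$. Substituting \eqref{eq:orth} in the normal equations of \eqref{eq:rss} gives the exact identities
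\begin{align}
S(xx')\,c&=Zx-S(x\ell')\,b-S(xa')\,(f+b),\label{eq:n1}\\
S(uu')\,\tilde b&=Zu-S(ux')\,c-S(ua')\,f,\label{eq:n2}\\
S(vv')\,\tilde a&=Zv-S(vc')\,x-S(v\tilde b')\,\ell.\label{eq:n3}
\end{align}
We show in turn that the last two terms of each equation are $\Os(\delta^2)$. The matrix on the left is inverted by Lemma \ref{lem:rules}(5), which also gives uniqueness.

\textbf{Step 1: the update of $\beta$.} By \eqref{eq:orth} and \eqref{eq:aligned}, $S(x\ell')=\Os(\delta)$, $b=\Os(\delta)$ and $S(xa')=\av{xa'}+\Os(\delta^2)=\Os(\delta^2)$. Since $S(xx')=\av{xx'}+\Os(\delta)$, equation \eqref{eq:n1} gives the formula for $c$. In particular $c=\Os(\delta)$.

\textbf{Step 2: the update of $F$.} In the same way, $S(ux')=\av{\ell x'}+\Os(\delta)=\Os(\delta)$ and $S(ua')=\av{\ell a'}+\Os(\delta^2)=\Os(\delta^2)$. Since $S(uu')=\av{\ell\ell'}+\Os(\delta)$ and $Zu=Z\ell+\Os(\delta^2)$, equation \eqref{eq:n2} gives the formula for $\tilde b$. In particular $\tilde b=\Os(\delta)$.

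\textbf{Step 3: the update of $L$.} The two formulas just proved and Lemma \ref{lem:count}(3) give $\av{fc'},\av{f\tilde b'}\prec\delta^2$. Hence $S(vc')=\av{fc'}+\Os(\delta^2)$ and $S(v\tilde b')=\av{f\tilde b'}+\Os(\delta^2)$ are both $\Os(\delta^2)$. Since $S(vv')=\av{ff'}+\Os(\delta)$ and $Zv=Zf+\Os(\delta^2)$, equation \eqref{eq:n3} gives the formula for $\tilde a$.

This formula shows that $\tilde a=\Os(\delta)$ and, by Lemma \ref{lem:count}(3), that $\av{x\tilde a'},\av{\ell\tilde a'}\prec\delta^2$. So the new pair is aligned.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorems \ref{thm:beta} and \ref{thm:Gamma}]
The criterion \eqref{eq:rss} depends on the factors only through their product. Replacing the starting pair by $(\hat LH^{-1},\hat FH')$ therefore transforms all later pairs in the same way, and leaves $\tilde\beta^{(g)}$ and $\tilde\Gamma^{(g)}$ unchanged. By Lemma \ref{lem:init}, Lemma \ref{lem:round} and induction, \eqref{eq:round} then holds in round $g$ for every fixed $g\ge1$.

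Insert \eqref{eq:gram} in \eqref{eq:round}. In $Z\ell$ we may replace $\ell_i$ by $L_i$, since the difference is $C'Zx\prec\delta^2$. Up to errors $\prec\delta^2$, we obtain
\[
c_j=Q_X^{-1}\frac1n\sum_kX_k\xi_{kj}\eps_{kj},\quad
\tilde b_j=Q_L^{-1}\frac1n\sum_kL_k\xi_{kj}\eps_{kj},\quad
\tilde a_i=\Sigma_F^{-1}\frac1{m\pi_i}\sum_tF_t\xi_{it}\eps_{it}.
\]
By the definitions of $\beta^\circ$ and $\ell$,
\begin{align*}
\tilde\beta_j^{(g)}-\beta_j&=c_j+CF_j,\\
\tilde\Gamma^{(g)}_{ij}-\Gamma_{ij}&=L_i'\tilde b_j+F_j'\tilde a_i-X_i'CF_j+(\tilde a_i-C'X_i)'\tilde b_j .
\end{align*}
The last term is $\prec\delta^2$ uniformly in $i,j$. Substituting the three expressions above and \eqref{eq:C}, and using $X,L,F\prec1$, proves both theorems.
\end{proof}

\end{document}
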